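# A sharp lower bound on sign tests in superlinear methods for symmetric generalized eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The truncated-CG eigensolver of Absil, Baker and Gallivan converges superlinearly to the leftmost eigenvector of a symmetric/positive-definite pencil, while the other eigenvectors are unstable. Its inner iteration performs up to $n-1$ curvature tests. We show that this number is optimal among exact algebraic methods, where arithmetic is free, a sign test or a square root costs one decision, and a Rayleigh–Ritz step of dimension $r$ costs $r-1$. On pencils with distinct eigenvalues, $n-1$ decisions are necessary and sufficient for a step to be superlinear, along almost every direction, at the leftmost eigenvector and at most linear at the others. If the spectrum is bounded and at most $m<n$ eigenvalues can cluster at its left end, the exact number is $m$. No descent step without decisions is superlinear. One comparison per step suffices for cubic convergence from almost every start, but such an iteration must, on some pencils, approach a wrong eigenvector cubically for $n-2$ steps.

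**Key words:** generalized eigenvalue problem, truncated conjugate gradient, trust-region, superlinear convergence, misconvergence, algebraic computation tree, lower bound

## 1 Introduction

Let $A$ and $B$ be real symmetric matrices of order $n\ge 2$, with $B$ positive definite. We consider the problem $Ax=\lambda Bx$ when its eigenvalues $\lambda_1<\dots<\lambda_n$ are distinct, and we write $v_1,\dots,v_n$ for $B$-orthonormal eigenvectors. The leftmost eigenvector $v_1$ minimizes the Rayleigh quotient
$$f(x)=\frac{x^TAx}{x^TBx}.$$
We call $v_2,\dots,v_n$ the *unwanted* eigenvectors.

The classical single vector iterations fall into two groups [Par80]. Suitably shifted power and inverse iterations find $v_1$ from almost every start, at a linear rate that degrades with the gap $\lambda_2-\lambda_1$. The Rayleigh quotient iteration is cubic, but it is attracted to every eigenvector. Absil, Baker and Gallivan [ABG06] set out to combine the merits of the two groups. They minimize $f$ by a trust-region method with Steihaug's truncated CG [Ste83] as inner iteration. They prove that every run approaches an eigenspace, that only $\pm v_1$ is stable, and that convergence to it is superlinear.

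Each classical iteration is a single formula. The trust-region method is a branching program, which tests the sign of a curvature at every inner step. One may ask whether a better formula would make these tests unnecessary, or at least reduce their number. The purpose of this paper is to answer this question for algebraic methods in exact arithmetic, with no restriction on the amount of arithmetic.

Call a step *superlinear* if it reduces an error $\varepsilon$ at $v_1$ to $o(\varepsilon)$ along almost every direction. Call it *selective* if, at each unwanted eigenvector, it does so along almost no direction. In the model of Section 2, the results are as follows.

- **No decisions.** A superlinear step without decisions is superlinear at every eigenvector of almost every pencil, and it is not a descent step. A descent step without decisions slows down as the gap closes, as the power method does.
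- **The exact number.** A superlinear and selective step needs $n-1$ decisions, and CG with only its curvature tests attains this. One outer iteration of [ABG06], with the Newton model, is optimal within a factor $3+o(1)$. If the spectrum lies in $(-1,1)$ and $\lambda_{m+1}-\lambda_1$ exceeds a given $\gamma\in(0,1/4]$, the exact number is $m$.
- **Fewer decisions.** On the latter class, a superlinear step with $t<m$ decisions is, for some pencils, also superlinear at an unwanted eigenvector along more than a fraction $2^{-t-1}$ of all directions.

The lower bound concerns misconvergence, that is, a close approach to an unwanted eigenvector, which a residual test would accept. It does not concern the limit of the iterates. Indeed, we construct a cubically convergent descent method that finds $v_1$ from almost every start with one comparison per step.

The closest earlier result is Rabin's theorem on proving simultaneous positivity [Rab72, MPR94, GKS97]. Our counting argument descends from its proofs.

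The model is set up in Section 2. The lower bounds are proved in Section 3, and the matching methods are given in Section 4. Links with other work are discussed in Section 5, and Section 6 concludes.

## 2 The model

Let $\mathcal P$ be the set of symmetric/positive-definite pencils of order $n$ with distinct eigenvalues. Fix $\gamma\in(0,1/4]$. For $1\le m\le n-1$, put
$$\mathcal P_m=\{(A,B)\in\mathcal P:\ -1<\lambda_1,\quad \lambda_n<1,\quad \lambda_{m+1}-\lambda_1>\gamma\}.$$
Thus $\mathcal P_1$ consists of pencils with a well-separated leftmost eigenvalue, and $\mathcal P_{n-1}$ contains every pencil of $\mathcal P$ up to a shift and a scaling.

**Definition 2.1** A *step* on one of these classes is a finite computation tree. Its input consists of the entries of $A$, $B$ and a vector $x\neq0$. It may use finitely many real constants and the following operations.

1. Arithmetic operations and tests for equality with zero, at no cost.
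2. Branching on the sign of a computed number, at the cost of one *decision*.
3. Listing in nondecreasing order the roots of a monic polynomial of degree $r$ that has only real roots, at the cost of $r-1$ decisions.

For every input in the class, all operations met must be legal. The output $F(x)$ must be a nonzero vector whose span depends only on the pencil and on the span of $x$. The number of decisions of the step is the largest total cost of a path in the tree.

Linear solves, determinants and matrix polynomials are free. A square root costs one decision. The Ritz values and Ritz vectors from a subspace of dimension $r$ cost $r-1$. The output need not be normalized.

Let $d(x,v)$ be the sine of the angle between $x$ and $v$ in the $B$-inner product. A *direction* at a $B$-normalized eigenvector $v$ is a $B$-unit vector $\xi$ that is $B$-orthogonal to $v$. The directions form a sphere, which we equip with its uniform probability measure.

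The function $\varepsilon\mapsto d(F(v+\varepsilon\xi),v)$ is semialgebraic. As $\varepsilon\downarrow0$, it is therefore either identically zero or asymptotic to $c\,\varepsilon^p$, with $c>0$ and $p\ge0$ rational [BCR98]. We set $\operatorname{ord}(v,\xi)=\infty$ in the first case and $\operatorname{ord}(v,\xi)=p$ in the second.

**Definition 2.2** For a given pencil, a step is

- *superlinear* if $\operatorname{ord}(v_1,\xi)>1$ for almost every $\xi$;
- *selective* if $\operatorname{ord}(v_j,\xi)\le1$ for every $j\ge2$ and almost every $\xi$;
- a *descent* step if $f(F(x))\le f(x)$ for all $x\neq0$.

A step has one of these properties on a class if it has it for every pencil of the class.

Superlinearity here means that a good starting vector is improved superlinearly. This is stronger than eventual superlinear convergence of a sequence. For example, inverse iteration can take its shifts from Newton's method on the characteristic polynomial, started to the left of the spectrum. This needs no decisions and is eventually superlinear. However, each of its iterates has order $1$ as a function of the starting vector, so our bounds do not apply to it.

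We shall parametrize pencils by an invertible matrix $Z=(z_0,\dots,z_{n-1})$ and a vector $\mu=(\mu_0,\dots,\mu_{n-1})$:
$$A=Z^{-T}\operatorname{diag}(\mu)Z^{-1},\qquad B=Z^{-T}Z^{-1}.\tag{1}$$
The eigenpairs are $(\mu_i,z_i)$, in no particular order. For $x=Zc$,
$$f(x)=\frac{\sum_i\mu_ic_i^2}{\sum_ic_i^2},\qquad d(x,z_0)^2=\frac{\sum_{i\ge1}c_i^2}{\sum_ic_i^2}.\tag{2}$$

## 3 Lower bounds

### 3.1 Steps without decisions

The behaviour of the Rayleigh quotient iteration is shared by every superlinear formula.

**Theorem 3.1** *Let $F$ be a step on $\mathcal P$ without decisions that is superlinear for a set of pencils of positive measure. Then the following hold for almost every pencil and every $j\ge2$.*

*(i) $\operatorname{ord}(v_j,\xi)\ge2$ for almost every $\xi$.*

*(ii) There are vectors $x$ arbitrarily close to $v_j$ with $f(F(x))>f(x)$.*

*(iii) If the map induced by $F$ on projective space is differentiable at $v_j$, then its iterates converge superlinearly to $v_j$ from a whole neighbourhood of $v_j$.*

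*Proof.* (i) Run the step on the pencil (1) and on $x=z_0+\varepsilon\sum_{i\ge1}\xi_iz_i$, treating $Z,\mu,\xi,\varepsilon$ as indeterminates. The run follows one path of the tree. Real inputs follow the same path outside the zero set of a nonzero polynomial.

By (2), $d(F(x),z_0)^2$ is then a quotient of sums of squares of rational functions. It is either zero, in which case we put $p=\infty$, or equal to
$$\varepsilon^{2p}\bigl(R(Z,\mu,\xi)+O(\varepsilon)\bigr)$$
with $p$ an integer and $R$ a nonzero rational function. Hence the order at $z_0$ equals $p$ for almost all $(Z,\mu,\xi)$, whichever of the $\mu_i$ is smallest.

The map (1) is smooth between spaces of the same dimension $n^2+n$, so it sends null sets to null sets. For almost every pencil, the order is therefore $p$ at every eigenvector along almost every direction. The hypothesis gives $p>1$, so $p\ge2$.

(ii) The directions with $\xi^T(A-\lambda_jB)\xi<0$ form a nonempty open set. Choose one to which (i) applies and let $x=v_j+\varepsilon\xi$. Then $f(x)-\lambda_j\sim-c\,\varepsilon^2$ with $c>0$, whereas $f(F(x))-\lambda_j=O(\varepsilon^4)$.

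(iii) By (i) and continuity, $v_j$ is a fixed point. The derivative there annihilates almost every direction, so it is zero. Thus $d(F(x),v_j)=o(d(x,v_j))$ uniformly near $v_j$. $\square$

The drawback of the power method is equally general.

**Proposition 3.2** *Let $F$ be a descent step on $\mathcal P$ without decisions. In (1), fix $Z$ and $\mu_0<\mu_2<\dots<\mu_{n-1}$, and let $\mu_1=\mu_0+h$. Fix $x=z_0+cz_1$ with $c\ne0$. Then, as the gap $h$ decreases to zero,*
$$d(F(x),v_1)\ge(1-O(h))\,d(x,v_1).$$

*Proof.* Outside a finite set of values of $h$, the ratio $e(h)=d(F(x),z_0)^2/d(x,z_0)^2$ agrees with a rational function. This function is bounded, hence smooth at $0$.

For $h<0$, (2) gives $f(y)\ge\mu_0+h\,d(y,z_0)^2$ for all $y$, with equality at $y=x$. Descent then forces $e(h)\ge1$. Consequently $e(h)\ge1-O(h)$ for small $h>0$, and there $z_0=\pm v_1$. $\square$

### 3.2 Steps with few decisions

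**Theorem 3.3** *Let $F$ be a step on $\mathcal P_m$ with at most $t<m$ decisions, and let $I\subset[0,\infty]$ be an interval. Suppose that $\operatorname{ord}(v_1,\xi)\in I$ for every pencil in $\mathcal P_m$ and almost every $\xi$.*

*Then for every invertible $Z$ there is a set of vectors $\mu$ of positive measure with the following property. The pencil (1) lies in $\mathcal P_m$ and has an unwanted eigenvector $v_j$ at which $\operatorname{ord}(v_j,\xi)\in I$ on a set of directions of measure greater than $2^{-t-1}$.*

The choice $I=(1,\infty]$ shows that a superlinear and selective step needs $m$ decisions on $\mathcal P_m$, and hence $n-1$ on $\mathcal P$. Since $Z$ is arbitrary, the counterexamples can have any prescribed $B$. No continuity of $F$ is assumed.

Before proving the theorem, we draw a consequence for whole iterations. These may keep internal data, such as a radius or a search subspace. We say that an iteration makes $t$ decisions per step if $x_0\mapsto x_k$ is a step with at most $kt$ decisions for every $k$.

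**Corollary 3.4** *Consider an iteration on $\mathcal P_m$ that makes $t$ decisions per step. Suppose that, for some $q>1$, every pencil in $\mathcal P_m$ and every $k$,*
$$d(x_k,v_1)=O\bigl(d(x_0,v_1)^{q^k}\bigr).$$
*Let $x_0$ be a standard Gaussian vector.*

*(i) If $kt<m$, then there are a pencil in $\mathcal P_m$, an index $j\ge2$ and $c>0$ such that*
$$\Pr[d(x_k,v_j)\le\tau]\ge c\,\tau^{(n-1)/q^k}\quad\text{for all small }\tau>0.$$

*(ii) If this probability is $O(\tau)$ for every pencil in $\mathcal P_m$, every $j\ge2$ and every $k$, then*
$$t\ge \frac{m}{1+\log_q(n-1)}.$$

*Proof.* (i) Apply Theorem 3.3 to $x_0\mapsto x_k$ with $I=[q^k,\infty]$. By countable additivity, there are $C,\varepsilon_0>0$ and a set $D$ of directions of positive measure such that $d(x_k,v_j)\le C\varepsilon^{q^k}$ whenever $x_0$ is collinear with $v_j+\varepsilon\xi$, with $\xi\in D$ and $0<\varepsilon<\varepsilon_0$.

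In the coordinate $\varepsilon\xi$, the span of $x_0$ has a positive continuous density on a space of dimension $n-1$. The cone over $D$ of radius $(\tau/C)^{1/q^k}$ therefore has probability at least $c\,\tau^{(n-1)/q^k}$.

(ii) Take $k=1+\lfloor\log_q(n-1)\rfloor$. The exponent in (i) is then less than $1$, so $kt\ge m$. $\square$

### 3.3 Proof of Theorem 3.3

We run the step on $2^m$ pencils that share an eigenvector, which is leftmost for only one of them. The pencils are related by field automorphisms, so arithmetic cannot tell them apart. We show that each decision removes at most half of those that remain.

**Formal inputs.** Order $\Gamma=\mathbb Q\times\mathbb R$ lexicographically. Let $\Omega$ be the field of Hahn series $\sum_{\alpha\in\Gamma}c_\alpha T^\alpha$, with complex coefficients and well-ordered support. Let $\mathcal R$ be the subfield of series with real coefficients. Since $\Gamma$ is divisible, $\Omega$ is algebraically closed [Mac39], and so $\mathcal R$ is real closed. The sign of a nonzero element of $\mathcal R$ is that of its *leading* term, the one with the least exponent. We identify
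$$\varepsilon=T^{(1,0)},\qquad \eta^w=T^{(0,w)}\quad(w\in\mathbb R).$$

By the Tarski–Seidenberg principle [BCR98], the step runs legally on every input over $\mathcal R$ that satisfies the conditions defining its class.

To return to real inputs, observe that a finite sum $\sum c\,\varepsilon^i\eta^w$ has the same sign in $\mathcal R$ as it has for real values, when first $\eta>0$ and then $\varepsilon>0$ are taken small enough. Every semialgebraic condition on finitely many such sums therefore has the same truth value in the two settings. We call this *specialization*.

**Sign systems.** A *character* is a homomorphism to the unit circle. Characters of subgroups of $\Gamma$ extend to $\Gamma$, because the circle is a divisible group.

Fix a field automorphism $\psi$ of $\mathbb C$. For $\sigma\in\{\pm1\}^m$, let $\psi_\sigma$ be the identity if $\sigma_m=1$, and $\psi$ otherwise. Given a character $\chi_\sigma$ of $\Gamma$, the map
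$$\Phi_\sigma\Bigl(\sum c_\alpha T^\alpha\Bigr)=\sum\psi_\sigma(c_\alpha)\,\chi_\sigma(\alpha)\,T^\alpha\tag{3}$$
is an automorphism of $\Omega$ that preserves supports.

For a subgroup $G$ of $\{\pm1\}^m$, let $G_0=\{\sigma\in G:\sigma_m=1\}$, and let $\mathbf 1$ be the identity. For a subfield $K$ of $\mathcal R$, let $\Lambda(K)$ be the group generated by all exponents that occur in elements of $K$. We call $(G,K,(\chi_\sigma)_{\sigma\in G})$ a *sign system* if $\chi_{\mathbf 1}=1$, if $\Phi_\sigma(K)\subset\mathcal R$ for all $\sigma\in G$, and if
$$\chi_{\sigma\rho}=\chi_\sigma\chi_\rho\ \text{ on }\Lambda(K)\qquad(\sigma\in G_0,\ \rho\in G).\tag{4}$$
Replacing $G$ by a subgroup gives a sign system again. Note that $\chi_\sigma=\pm1$ on $\Lambda(K)$ for $\sigma\in G_0$.

**Lemma 3.5** *Let $(G,K,\chi)$ be a sign system.*

*(i) For each $a\in K$, the elements $\sigma\in G$ for which $\Phi_\sigma(a)$ has the sign of $a$ form a subgroup of index at most two.*

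*(ii) There is a sign system $(G,K',\chi')$, with $K\subset K'$ and $\Phi'_\sigma=\Phi_\sigma$ on $K$, that has the following property. If $P$ is a monic polynomial over $K$ and $\Phi_\sigma(P)$ splits over $\mathcal R$ for all $\sigma\in G$, then $P$ splits over $K'$.*

*Proof.* (i) Let $a\neq0$ have leading term $cT^\alpha$, and put
$$\pi(\sigma)=\operatorname{sign}\bigl(\psi_\sigma(c)\chi_\sigma(\alpha)/c\bigr).$$
By (4), $\pi(\sigma\rho)=\pi(\sigma)\pi(\rho)$ whenever $\sigma\in G_0$. If neither $\sigma$ nor $\rho$ lies in $G_0$, then $\sigma\rho$ does. In that case $\pi(\sigma)=\pi(\sigma\rho)\pi(\rho)$, which is the same identity. So $\pi$ is a homomorphism from $G$ to $\{\pm1\}$, and the set in question is its kernel.

(ii) The pairing $\langle\sigma,\alpha\rangle=\chi_\sigma(\alpha)$ maps $G_0\times\Lambda(K)$ to $\{\pm1\}$ and is a homomorphism in each argument. By Zorn's lemma, it has a maximal extension of the same kind to $G_0\times\Lambda'$, where $\Lambda'$ is a subgroup of $\Gamma$.

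For $\sigma\in G_0$, extend $\langle\sigma,\cdot\rangle$ to a character $\chi'_\sigma$ of $\Gamma$, with $\chi'_{\mathbf 1}=1$. If $G\ne G_0$, fix $\rho\in G\setminus G_0$ and set $\chi'_{\sigma\rho}=\chi'_\sigma\chi_\rho$ for $\sigma\in G_0$. The new characters agree with the old ones on $\Lambda(K)$, and they satisfy the identity in (4) on $\Lambda'$.

We claim that if $\chi'_\sigma(\beta)=\pm1$ for all $\sigma\in G_0$, then $\beta\in\Lambda'$. Let $N$ be the order of $\beta$ in $\Gamma/\Lambda'$. If $N$ is odd, put $e(\sigma)=\langle\sigma,N\beta\rangle$. If $N$ is even or infinite, put $e(\sigma)=1$. In each case $e$ is a homomorphism. When $N$ is finite, $e(\sigma)^N=\langle\sigma,N\beta\rangle$; for even $N$ this holds because $\chi'_\sigma(\beta)^N=1$. The formula
$$\langle\sigma,\alpha+k\beta\rangle=\langle\sigma,\alpha\rangle\,e(\sigma)^k$$
therefore extends the pairing to $\Lambda'+\mathbb Z\beta$. Maximality proves the claim.

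Now let
$$K'=\{a\in\mathcal R:\ \Phi'_\sigma(a)\in\mathcal R\text{ for all }\sigma\in G\}.$$
This is a field containing $K$. By the claim, $\Lambda(K')\subset\Lambda'$, so $(G,K',\chi')$ is a sign system. If $b$ is a root of $P$, then $\Phi'_\sigma(b)$ is a root of $\Phi_\sigma(P)$, and hence lies in $\mathcal R$, for every $\sigma\in G$. Thus $b\in K'$. $\square$

*Proof of Theorem 3.3.*

**The pencils.** Choose positive numbers $w_1,\dots,w_{m-1}$ that are linearly independent over $\mathbb Q$. For $u=(u_0,\dots,u_{n-1})\in(\gamma,2\gamma)^n$ with distinct entries and $\sigma\in\{\pm1\}^m$, use in (1) the spectrum
$$\mu_0=u_0,\qquad \mu_i=u_0+\begin{cases}\sigma_iu_i\eta^{w_i},&1\le i<m,\\ \sigma_mu_m,&i=m,\\ u_i,&i>m.\end{cases}\tag{5}$$
For small real $\eta>0$, and also over $\mathcal R$, these numbers are distinct and lie in $(-1,1)$. If $\sigma_m=1$, then $\lambda_1\le u_0$ and $\lambda_{m+1}>u_0+\gamma$. If $\sigma_m=-1$, then $\lambda_1<u_0-\gamma$ and $\lambda_{m+1}\ge u_0$. So all $2^m$ pencils belong to $\mathcal P_m$. The eigenvector $z_0$ is leftmost exactly when $\sigma=\mathbf 1$.

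Fix a real direction $\xi$ at $z_0$. Let $X_\sigma$ be the input over $\mathcal R$ formed by the pencil (5) and the vector $z_0+\varepsilon\xi$. Let $k_0$ be the field generated by the constants of the step and the entries of $Z$ and $\xi$. Assume that the $u_i$ are algebraically independent over $k_0$. This holds for almost every $u$, since $k_0$ is countable.

The automorphism of $k_0(u)$ that negates $u_m$ and fixes $k_0$ and the other $u_i$ extends to an automorphism $\psi$ of $\mathbb C$. Choose characters with
$$\chi_{\mathbf 1}=1,\qquad \chi_\sigma(1,0)=1,\qquad \chi_\sigma(0,w_i)=\sigma_i\quad(i<m).$$
Let $K$ be the field of series with coefficients in $k_0(u)$ and exponents in $\mathbb Z\times\sum_i\mathbb Zw_i$. With $G=\{\pm1\}^m$ this is a sign system. Each $\Phi_\sigma$ fixes $k_0$ and maps $X_{\mathbf 1}$ to $X_\sigma$.

**The run.** Follow the run of the step on $X_{\mathbf 1}$. We maintain a sign system $(G,K,\chi)$ with two properties. First, $K$ contains all numbers computed so far. Second, for every $\sigma\in G$, the run on $X_\sigma$ has reached the same node and has computed the images of these numbers under $\Phi_\sigma$.

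- Arithmetic operations and zero tests preserve both properties.
- At a sign test, pass to the subgroup given by Lemma 3.5(i).
- At a root operation on a polynomial $P$ of degree $r$, every $\Phi_\sigma(P)$ splits over $\mathcal R$, because the run on $X_\sigma$ is legal. By Lemma 3.5(ii), we may enlarge $K$ to contain the roots $b_1\le\dots\le b_r$ of $P$. Apply Lemma 3.5(i) to the $r-1$ differences $b_{i+1}-b_i$. On a subgroup of index at most $2^{r-1}$, the numbers $\Phi_\sigma(b_i)$ are then the roots of $\Phi_\sigma(P)$ in nondecreasing order.

At the end of the run, $|G|\ge2^{m-t}$ and $F(X_\sigma)=\Phi_\sigma(F(X_{\mathbf 1}))$ for all $\sigma\in G$.

**The orders.** Put $E_\sigma=d(F(X_\sigma),z_0)^2$. Since $\Phi_\sigma$ fixes $Z$, formula (2) gives $E_\sigma=\Phi_\sigma(E_{\mathbf 1})$ for $\sigma\in G$. These elements are therefore all zero, or all have the same leading exponent $(2p,w)$. In the second case,
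$$\eta^{w+1}\varepsilon^{2p}<E_\sigma<\eta^{w-1}\varepsilon^{2p}.$$
As $p$ is rational, this is a semialgebraic condition on $X_\sigma$, $\varepsilon$ and $\eta^{w\pm1}$. Specialization shows that, for all small real $\eta$, the value of $\operatorname{ord}(z_0,\xi)$ is the same for all $\sigma\in G$. It is $\infty$ in the first case and $p$ in the second.

**Averaging.** Take $\eta=1/\ell$ with $\ell$ a positive integer. Let $N_\ell(u,\xi)$ be the number of $\sigma\ne\mathbf 1$ for which the pencil (5) lies in $\mathcal P_m$ and $\operatorname{ord}(z_0,\xi)\in I$. This is a Borel function, since the order is a pointwise limit of Borel functions.

By hypothesis and Fubini's theorem, for almost every $(u,\xi)$ the pencil with $\sigma=\mathbf 1$ has its order in $I$ for all large $\ell$. Hence $\liminf_\ell N_\ell\ge2^{m-t}-1$ almost everywhere. For uniformly distributed $(u,\xi)$, Fatou's lemma gives
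$$\liminf_{\ell\to\infty}\mathbb E\,N_\ell\ \ge\ 2^{m-t}-1\ >\ (2^m-1)\,2^{-t-1}.$$
So for some $\ell$ and some $\sigma\ne\mathbf 1$, the event being counted has probability greater than $2^{-t-1}$. By Fubini's theorem, its section in $\xi$ has measure greater than $2^{-t-1}$ for a set of $u$ of positive measure. The map $u\mapsto\mu$ in (5) is linear and invertible, which completes the proof. $\square$

**Remark 3.6** Square roots that only normalize vectors, as in the Lanczos process, need not be counted. More precisely, suppose that for all choices of sign of certain square roots the step stays legal and returns the same span. In the proof, omit the use of Lemma 3.5(i) at those nodes. The image of the run under $\Phi_\sigma$ is then a run on $X_\sigma$ with some choice of signs, and $E_\sigma$ is unaffected.

## 4 Matching methods

### 4.1 Truncated CG

Let $P_x$ be the orthogonal projector onto $T_x=\{s:x^TBs=0\}$, and put
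$$H_x=P_x(A-f(x)B)P_x,\qquad r_0=P_xAx.$$
For $B$-normalized $x$, these are the Hessian and gradient of the Newton model of [ABG06], up to a common factor $2$. Apply CG to $H_xs=-r_0$ from $s_0=0$, with iterates $s_i$, residuals $r_i$ and search directions $\delta_i$.

The *bare CG step* returns $x+s_i$ as soon as $r_i=0$. If it first meets a direction with $\delta_i^TH_x\delta_i\le0$, it returns $\delta_i$.

The *trust-region step* is one outer iteration of [ABG06, Algorithms 1–2] with this model and a given radius $\Delta>0$. It normalizes $x$ and stops CG when
$$\|r_i\|\le\|r_0\|\min(\|r_0\|^\theta,\kappa).\tag{6}$$
If CG first meets nonpositive curvature or reaches the boundary of the trust region, it stops at a correction of norm $\Delta$. The correction is accepted if the ratio of actual to predicted decrease exceeds a threshold in $(0,1/4)$. We take $\kappa>0$ and $\theta>0$, with $\theta$ rational so that (6) is a polynomial condition.

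**Theorem 4.1** *On $\mathcal P$, both steps are superlinear and selective. More precisely:*

*(i) The bare CG step makes at most $n-1$ decisions and has order at least $3$ at $v_1$.*

*(ii) The trust-region step makes at most $3n+O(1)$ decisions and has order at least $\min(1+\theta,3)$ at $v_1$.*

The orders at $v_1$ are known [Par80, ABG07]. We recall the argument because we need it for a single step.

*Proof.* The residuals are mutually orthogonal in $T_x$, so there are at most $n-1$ inner iterations. Each uses one sign test in (i) and three in (ii). The rest of the trust-region step uses a bounded number of tests and square roots.

Near $v_1$, the operator $H_x$ is uniformly positive definite on $T_x$. The bare step therefore returns $x+s_*$, where $s_*$ is the Newton correction. Unless $d(x,v_1)=0$, this vector is collinear with $(A-f(x)B)^{-1}Bx$, and the order is $3$.

In the trust-region step, $\|s_i\|\le\|s_*\|=O(d(x,v_1))$ by [Ste83]. So CG stops by (6), with $\|s_i-s_*\|=O(d(x,v_1)^{1+\theta})$. The acceptance ratio equals $1/(1+s_i^TBs_i)$ [BAG08], so the correction is accepted. This gives the stated order.

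Now let $x=v_j+\varepsilon\xi$ with $j\ge2$. The operator $H_{v_j}$ is nonsingular on $T_{v_j}$ and has a negative eigenvalue. The orthogonal projector $Q_x$ onto the negative eigenspace of $H_x$ is therefore continuous at $v_j$. Moreover, $r_0=\varepsilon H_{v_j}\xi+O(\varepsilon^2)$. For almost every $\xi$ we have $Q_{v_j}\xi\neq0$, and then $\|Q_xr_0\|\ge c\|r_0\|>0$ for some $c>0$ and all small $\varepsilon$.

As long as all curvatures are positive, $r_i=R_i(H_x)r_0$, where $R_i(0)=1$ and the roots of $R_i$ are positive Ritz values. Hence $|R_i|\ge1$ on the negative axis, and $\|r_i\|\ge c\|r_0\|$. For small $\varepsilon$, neither $r_i=0$ nor (6) can occur.

The bare step thus returns a vector that is $B$-orthogonal to $x$, and its order is $0$. The trust-region step produces a correction of norm $\Delta$. It returns either $x$ or a vector whose angle with $x$ is bounded away from zero, so its order is at most $1$. $\square$

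### 4.2 A step with $m$ decisions

The next two constructions show that the bounds are sharp. They are not meant as practical solvers.

Put $C=B^{-1}A$ and $M=2I-C$. For the current vector $x$, write $f=f(x)$ and define $e_0,\dots,e_n$ by
$$\det(C-fI+zI)=\sum_{k=0}^ne_kz^{n-k}.\tag{7}$$
Choose $\gamma'\in(0,\gamma)$ so that $(\gamma-\gamma')^k>\binom nk2^{k-1}\gamma'$ for $1\le k\le n-m$. Then choose a positive integer $N$ with $3\bigl((n+1)^{1/N}-1\bigr)\le\gamma'$.

**Algorithm 1 (step on $\mathcal P_m$)**

- Test whether $\operatorname{tr}M^N<(n+1)(2-f)^N$.
- For $n-m<k<n$, test whether $e_k>0$.
- If all $m$ tests succeed, set $\omega=f+e_n/e_{n-1}$. If moreover $C-\omega I$ is nonsingular, return $M(C-\omega I)^{-1}x$.
- In all other cases, return $Mx$.

**Theorem 4.2** *On $\mathcal P_m$, Algorithm 1 makes $m$ decisions, is selective, and satisfies $d(F(x),v_1)=O(d(x,v_1)^5)$. Its iterates converge in direction to $v_1$ whenever $v_1^TBx_0\ne0$. For a standard Gaussian $x_0$, the probability that some iterate comes within $\tau$ of an unwanted eigenvector is $O(\tau)$.*

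*Proof.* Suppose that all tests succeed. The first one gives $2-\lambda_1<(n+1)^{1/N}(2-f)$, so $\zeta:=f-\lambda_1<\gamma'$. The numbers $\lambda_i-f$ then lie in $(-\gamma',2)$, and at least $n-m$ of them exceed $\gamma-\gamma'$.

Their $k$th elementary symmetric function is $e_k$. For $1\le k\le n-m$, one of its terms exceeds $(\gamma-\gamma')^k$, and no term is below $-2^{k-1}\gamma'$. So $e_k>0$ for these $k$. With the remaining tests, $e_k>0$ for all $k<n$.

The polynomial (7) vanishes at $z=\zeta$, which gives
$$\lambda_1-\omega=\frac1{e_{n-1}}\sum_{k=0}^{n-2}e_k\zeta^{n-k}\ge0.\tag{8}$$
In every case, then, the step multiplies the coordinate of $x$ along $v_i$ by a positive factor that decreases with $i$. Because of the factor $M$,
$$\tan\angle(F(x),v_1)\le\frac{2-\lambda_2}{2-\lambda_1}\,\tan\angle(x,v_1),$$
where angles between lines are taken in the $B$-inner product. This proves convergence. It also gives, for $j\ge2$,
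$$d(x_k,v_j)\ge\cos\angle(x_k,v_1)\ge\cos\angle(x_0,v_1).$$
Selectivity and the bound $O(\tau)$ follow.

At $x=v_1$ all tests hold strictly, so they succeed near $v_1$. There $\zeta=O(d(x,v_1)^2)$, and (8) gives $\lambda_1-\omega=O(d(x,v_1)^4)$, with $\omega=\lambda_1$ only if $d(x,v_1)=0$. The solve multiplies the tangent by at most $(\lambda_1-\omega)/(\lambda_2-\omega)$, which gives order $5$. $\square$

Theorems 3.3, 4.1 and 4.2 together give the main result.

**Corollary 4.3** *The least number of decisions of a superlinear and selective step is exactly $m$ on $\mathcal P_m$, and exactly $n-1$ on $\mathcal P$.*

### 4.3 One comparison

Selectivity cannot be replaced by convergence from almost every start in Corollary 4.3. The reason is that an iteration can run the power method on its error while that error shrinks cubically.

Put $b=1+\operatorname{tr}C^2$, which exceeds $\lambda_n$, and now let $M=bI-C$.

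**Algorithm 2 (step on $\mathcal P$)**

- If $C-fI$ is singular, return $Mx$.
- Otherwise set $\nu=\|(C-fI)x\|_B^2/\|x\|_B^2$ and $y=M\bigl(I+\nu(C-fI)^{-2}\bigr)x$.
- Return $y$ if $f(y)<f(Mx)$, and $Mx$ otherwise.

**Theorem 4.4** *On $\mathcal P$, Algorithm 2 is a descent step with one decision, and $d(F(x),v_1)=O(d(x,v_1)^3)$. Its iterates converge in direction to an eigenvector from every $x_0\neq0$, and to $v_1$ whenever $v_1^TBx_0\ne0$.*

*Proof.* The factors $b-\lambda_i$ are positive and strictly decreasing. Hence $f(F(x))\le f(Mx)\le f(x)$, and the last inequality is strict unless $x$ is an eigenvector.

It follows that $f(x_k)$ converges and that $f(x_k)-f(Mx_k)\to0$. By compactness, every limit direction is an eigenvector, with eigenvalue $\lim f(x_k)$. So $x_k$ converges in direction to some $v_j$, and $f(x_k)\ge\lambda_j$ for all $k$.

Suppose that $j\ge2$ and $v_1^TBx_0\ne0$, and write $x_k=\sum_ic_{k,i}v_i$. Step $k$ multiplies the coordinates either by $b-\lambda_i$ or by
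$$(b-\lambda_i)\Bigl(1+\frac{\nu_k}{(\lambda_i-f(x_k))^2}\Bigr).\tag{9}$$
These factors are positive, so $c_{k,1}\ne0$. Since $\nu_k\to0$, the factor tends to $b-\lambda_i$ for each $i\ne j$. Hence $c_{k,i}/c_{k,1}\to0$ for $i>j$. Then $\sum_i(\lambda_i-\lambda_j)c_{k,i}^2<0$ for large $k$, which contradicts $f(x_k)\ge\lambda_j$.

Finally, let $\varepsilon=d(x,v_1)>0$ be small. Both $\nu$ and $f-\lambda_1$ lie between two positive multiples of $\varepsilon^2$. The factor (9) is therefore of size $\varepsilon^{-2}$ for $i=1$ and bounded for $i>1$. So $d(y,v_1)=O(\varepsilon^3)$, and
$$(\lambda_2-\lambda_1)\,d(F(x),v_1)^2\le f(F(x))-\lambda_1\le f(y)-\lambda_1=O(\varepsilon^6).\qquad\square$$

With Theorem 3.1(ii), this shows that a superlinear descent step on $\mathcal P$ needs exactly one decision.

Algorithm 2 has the three properties established in [ABG06, Theorem 3.1]: convergence from every start, instability of the unwanted eigenvectors, and superlinear convergence to $v_1$. Yet for $n\ge3$, Corollary 3.4 provides a pencil on which it comes within $\tau$ of an unwanted eigenvector with probability at least $c\,\tau^{(n-1)/3^{n-2}}$. The three properties alone thus give little protection against misconvergence. Selectivity is a further property of the trust-region method, and it is the one that requires $n-1$ tests.

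## 5 Links with other work

### 5.1 Purely iterative algorithms

McMullen [McM87] proved that no complex rational iteration is generally convergent for polynomials of degree four or more. Doyle and McMullen [DM89] related such obstructions to Galois groups. Shub and Smale [SS86] showed that general convergence becomes possible once complex conjugation is allowed. Smale [Sma87] bounded from below the number of branchings needed to approximate all roots of a complex polynomial.

Theorem 3.1 uses the same principle that an algebraic formula cannot distinguish conjugate solutions. The obstruction is a different one, however. Here the data are real and one particular solution is wanted. A rational iteration that finds it from almost every start does exist, namely a shifted power method. What requires decisions is superlinearity together with descent or selectivity.

### 5.2 Sign tests

Rabin [Rab72] showed that proving the positivity of $m$ independent linear forms takes $m$ sign tests. Montaña, Pardo and Recio [MPR94] gave a treatment through real algebraic geometry. Grigoriev, Karpinski and Smolensky [GKS97] obtained bounds of this type by reducing the sign of a test to the sign of its leading term. Lemma 3.5(i) is a form of that argument, and of the counting of orderings in a fan [ABR96].

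Those results concern trees that answer yes or no. An eigensolver returns a vector and certifies nothing. What is added here is the link between decisions and orders of convergence, the treatment of Rayleigh–Ritz steps, and the exact dependence on the size of the leftmost cluster. Theorem 4.4 shows that this link is not automatic, since eventual convergence to $v_1$ needs only one test per step.

### 5.3 Subspace methods and saddle points

Jacobi–Davidson [SV96] relies on Ritz extraction to favour the leftmost eigenpair. Theorem 3.3 limits what a single extraction can do. Suppose that a superlinear step builds a subspace of dimension $r$ by arithmetic alone, with as many exact shifted solves as it likes, and returns a Ritz vector. Then it cannot be selective on $\mathcal P_m$ unless $r\ge m+1$.

Dragomir, Jiang, Sun and Boumal [DJSB26] exploit the growth of CG along negative eigenvectors, which we also used in Theorem 4.1. They also prove the folklore bound that deterministic methods need a number of oracle calls linear in the dimension to escape saddle points. That bound comes from lack of information about the cost function. Ours holds when $A$ and $B$ are given in full.

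## 6 Conclusion and future work

In an exact algebraic model, the $n-1$ curvature tests of truncated CG are as few as a superlinear and selective step can use. On the class $\mathcal P_m$, where at most $m$ eigenvalues cluster at the left end, the number is $m$. A superlinear descent step needs one decision, and one suffices even for cubic convergence from almost every start.

The bounds count decisions and say nothing about running time. They do not cover transcendental operations or rounding errors. For $t\ge1$, the unwanted eigenvalue in Theorem 3.3 may be very close to $\lambda_1$, and we have not quantified how close. The case $m=1$ of Theorem 4.2 shows that some clustering is then unavoidable.

Two questions remain open. The first is whether the logarithm in Corollary 3.4(ii) can be removed. The second is whether a superlinear step without decisions can converge to $v_1$ from almost every start. By Theorem 3.1, for almost every pencil such a step would have to increase $f$ somewhere and be nondifferentiable at every unwanted eigenvector.

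## References

[ABG06] P.-A. Absil, C. G. Baker, and K. A. Gallivan, *A truncated-CG style method for symmetric generalized eigenvalue problems*, J. Comput. Appl. Math. **189** (2006), 274–285.

[ABG07] P.-A. Absil, C. G. Baker, and K. A. Gallivan, *Trust-region methods on Riemannian manifolds*, Found. Comput. Math. **7** (2007), 303–330.

[ABR96] C. Andradas, L. Bröcker, and J. M. Ruiz, *Constructible sets in real geometry*, Springer, 1996.

[BAG08] C. G. Baker, P.-A. Absil, and K. A. Gallivan, *An implicit trust-region method on Riemannian manifolds*, IMA J. Numer. Anal. **28** (2008), 665–689.

[BCR98] J. Bochnak, M. Coste, and M.-F. Roy, *Real algebraic geometry*, Springer, 1998.

[DJSB26] R.-A. Dragomir, X. Jiang, B. Sun, and N. Boumal, *A practical randomized trust-region method to escape saddle points in high dimension*, arXiv:2603.15494, 2026.

[DM89] P. Doyle and C. McMullen, *Solving the quintic by iteration*, Acta Math. **163** (1989), 151–180.

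[GKS97] D. Grigoriev, M. Karpinski, and R. Smolensky, *Randomization and the computational power of analytic and algebraic decision trees*, Comput. Complexity **6** (1996/97), 376–388.

[Mac39] S. Mac Lane, *The universality of formal power series fields*, Bull. Amer. Math. Soc. **45** (1939), 888–890.

[McM87] C. McMullen, *Families of rational maps and iterative root-finding algorithms*, Ann. of Math. **125** (1987), 467–493.

[MPR94] J. L. Montaña, L. M. Pardo, and T. Recio, *A note on Rabin's width of a complete proof*, Comput. Complexity **4** (1994), 12–36.

[Par80] B. N. Parlett, *The symmetric eigenvalue problem*, Prentice-Hall, 1980.

[Rab72] M. O. Rabin, *Proving simultaneous positivity of linear forms*, J. Comput. System Sci. **6** (1972), 639–650.

[Sma87] S. Smale, *On the topology of algorithms, I*, J. Complexity **3** (1987), 81–89.

[SS86] M. Shub and S. Smale, *On the existence of generally convergent algorithms*, J. Complexity **2** (1986), 2–11.

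[Ste83] T. Steihaug, *The conjugate gradient method and trust regions in large scale optimization*, SIAM J. Numer. Anal. **20** (1983), 626–637.

[SV96] G. L. G. Sleijpen and H. A. van der Vorst, *A Jacobi–Davidson iteration method for linear eigenvalue problems*, SIAM J. Matrix Anal. Appl. **17** (1996), 401–425.
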